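# Augmented Distributed Optimization Algorithms Are Optimal Among All Control Inputs and Minimax Optimal Among All Causal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a distributed optimization algorithm drives a physical network, its whole trajectory matters. Hallinan and Lestas showed that augmented primal-dual algorithms minimize a transient cost, provided that the competitors share the algorithm's structure and converge to its limit. We address both restrictions. First, the algorithm is the unique minimizer of the same cost over all control inputs, with no terminal condition, and an exact identity gives the excess cost of other inputs. This result extends to feed-forward terms in every channel and to nonlinear augmentations. Second, we prescribe a cost made of suboptimality, oscillation and accumulated constraint violation, and we admit every causal algorithm, including nonlinear, time-varying and centralized ones. On every network, an explicit augmented algorithm satisfies a worst-case bound under noise that no algorithm can improve. In the absence of inequality constraints, every algorithm that meets this bound has the same noise-free primal trajectories.

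## 1 Introduction

Primal-dual dynamics go back to Arrow, Hurwicz and Uzawa [3]. They let the agents of a network solve a convex program using local information. In congestion control and power systems the variables are transmission rates or generator set points, so oscillations and constraint violations have a physical price. A common remedy is to add proximal or penalty terms to the Lagrangian. Yamashita et al. [2] placed such augmentations in one family, in which each integrator is supplemented by first-order lags and a feed-forward term.

Hallinan and Lestas [1, Proposition 1] proved that the members of this family without feed-forward terms solve a network-wide optimal control problem. They also treated feed-forward terms at the edges. Their approach is that of inverse optimal control [4, 5], which has likewise been used to show that mirror descent is optimal among stabilizing controls [6]. Other work derives accelerated primal-dual flows from an action principle [7], computes $\mathcal H_2$ norms of linear saddle-point algorithms [8], or optimizes transients within a parametrized class of algorithms [9].

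The result of [1] leaves two questions open. Its competitors must converge to the very saddle point that the algorithm reaches, and in general such a terminal condition changes the optimal controller [10]. Moreover, the cost involves the internal states of the algorithm, and competitors may only act on its auxiliary states. The result therefore does not compare the algorithm with one of a different structure. We answer both questions.

1. **All inputs** (Proposition 1). The terminal condition can be deleted with no further assumption. We also allow feed-forward terms in all primal and dual channels, and non-quadratic control costs, including hard input bounds.
2. **All algorithms** (Proposition 4). For a prescribed cost that involves no internal states, an augmented algorithm is minimax optimal among all causal algorithms, with exact constants. Up to the rule for the inequality multipliers, its noise-free primal dynamics are the only optimal ones. Every algorithm in [1, Proposition 1] arises in this way.

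The closest precedents known to us for the second result are the minimax optimality of gradient descent in an online linear game [11] and the $H^\infty$ optimality of LMS [12]. There the data change at every step, and there is no network, constraint or oscillation cost. We borrow the use of conjugate functions as running costs from [6, 13]. Our lower bound adapts an idea from stochastic oracle complexity [14], in which information is withheld and then released with a rescaling that keeps it unbiased.

Section 2 introduces the algorithms. Sections 3 and 4 contain the two main results, Section 5 gives a refinement, and Section 6 concludes. All proofs are in the appendix.

#### Notation and Definitions

We write $t^+=\max\{t,0\}$, and $[v_i]_{i\in\mathcal K}$ for the vector with entries $v_i$. A set used as a subscript selects a subvector. The conjugate of a convex function $Q$ on $\mathbb R$ is $Q^*(u)=\sup_\eta(u\eta-Q(\eta))$.

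## 2 Augmented Distributed Optimization

### 2.1 Static Optimization Problem

We consider
$$\min_\theta F(\theta)\quad\text{subject to}\quad G(\theta)\le0,\qquad \mathcal A^T\theta=h. \tag{1}$$
Here $\theta=[\theta_i]_{i\in\mathcal V}$ and $G=[G_j]_{j\in\mathcal I}$, and the columns of $\mathcal A$ are nonzero and indexed by $\mathcal E$. The index sets are finite and disjoint, and $\mathcal I,\mathcal E$ may be empty. The functions $F,G_j$ are convex with locally Lipschitz gradients.

Each $j\in\mathcal I$ is assigned to a node $i(j)$. We call the problem *separable* if $F=\sum_iF_i(\theta_i)$ and each $G_j$ depends only on $\theta_{i(j)}$. The consensus problem of [1] is separable, with $h=0$ and $\mathcal A$ an incidence or Laplacian matrix. Problem (1) also covers coupling constraints and vector-valued local variables.

Put $\mathcal D=\mathcal I\cup\mathcal E$, and call the elements of $\mathcal K=\mathcal V\cup\mathcal D$ *channels*. With $\nu=(\lambda,\mu)$, $z=(\theta,\nu)$ and $Z=\{z:\lambda\ge0\}$, let
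$$L(z)=F(\theta)+\lambda^TG(\theta)+\mu^T(\mathcal A^T\theta-h),\qquad f(z)=\big(-\nabla_\theta L(z),\,G(\theta),\,\mathcal A^T\theta-h\big).$$
We always assume that $L$ has a saddle point on $Z$. The saddle points $z^*\in Z$ are characterized by the KKT conditions
$$f_i(z^*)=0\ \ (i\notin\mathcal I),\qquad f_i(z^*)\le0,\quad z_i^*f_i(z^*)=0\ \ (i\in\mathcal I). \tag{2}$$
Convexity gives $(z-z')^Tf(z)\le L(\theta',\nu)-L(\theta,\nu')$ for $z,z'\in Z$. Hence
$$(z-z')^T(f(z)-f(z'))\le0,\qquad (z^*-z)^Tf(z)\ge L(\theta,\nu^*)-L(z^*)\ge0. \tag{3}$$

### 2.2 Augmented Algorithm

Each channel $i$ has states $x_{i1},\dots,x_{i\rho_i}$, gains $b_{ik}>0$, and dynamics
$$\begin{aligned}
\dot x_{i1}&=b_{i1}(f_i(z)+n_{i1}),\\
\dot x_{ik}&=b_{ik}(f_i(z)+n_{ik})+u_{ik},\qquad 2\le k\le\rho_i,\\
z_i&=\textstyle\sum_kx_{ik}+u_{i0}.
\end{aligned}\tag{4}$$
For $i\notin\mathcal I$ we set $n_{ik}=0$. For $i\in\mathcal I$ we require $x_{ik}\ge0$, $n_{ik}\ge0$ and $n_{ik}x_{ik}=0$, which is the usual projection. Let $X$ be the resulting state space, and put $\|x\|_b^2=\sum_{i,k}x_{ik}^2/b_{ik}$.

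The algorithms of [1, 2] are obtained by taking
$$u_{ik}=-a_{ik}x_{ik}\ \ (k\ge2),\qquad u_{i0}=d_if_i(z)\ \ (i\notin\mathcal I),\qquad u_{i0}=d_if_i(z)^+\ \ (i\in\mathcal I), \tag{5}$$
with $0<a_{i2}<\dots<a_{i\rho_i}$ and feed-forward gains $d_i\ge0$. The standard primal-dual algorithm has $\rho_i=1$ and $d_i=0$.

The *equilibrium* $x^*$ of a saddle point $z^*$ has $x_{i1}^*=z_i^*$ and all other entries zero.

## 3 Optimality Among All Control Inputs

### 3.1 Control Formulation

The *ports* are the pairs $\pi=(i,k)$ with $2\le k\le\rho_i$, together with the pairs $(i,0)$ for any chosen set of channels. In the other channels $u_{i0}=0$. The input is $U=[u_\pi]$, and the port outputs are
$$\eta_{ik}=-x_{ik}/b_{ik}\quad(k\ge2),\qquad \eta_{i0}=f_i(z).$$

A *process* consists of a locally absolutely continuous $x:[0,\infty)\to X$ and measurable $U,n$ that satisfy (4) almost everywhere, with $u_{i0}\ge0$ for $i\in\mathcal I$. It need not converge or remain bounded.

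At each port choose a continuous nondecreasing function $\kappa_\pi$ that is positive on $(0,\infty)$. It must be odd, except at the ports $(i,0)$ with $i\in\mathcal I$, where it must vanish on $(-\infty,0]$. A process is *closed-loop* if $u_\pi=\kappa_\pi(\eta_\pi)$ at all ports. This includes (5). Define
$$Q_\pi(\eta)=\int_0^\eta\kappa_\pi,\qquad R_\pi=Q_\pi^*,\qquad Y_\pi(u,\eta)=R_\pi(u)+Q_\pi(\eta)-u\eta .$$
These functions are nonnegative, and $Y_\pi(u,\eta)=0$ exactly when $u=\kappa_\pi(\eta)$.

Given a saddle point $z^*$, the cost of a process is
$$J(U)=\int_0^\infty\Big(\sigma+\hat\sigma+\sum_\pi\big[R_\pi(u_\pi)+Q_\pi(\eta_\pi)\big]\Big)dt, \tag{6}$$
where
$$\sigma=(z^*-z)^Tf(z)+\sum_{i\in\mathcal I}\lambda_i^*n_{i1}\ge0,\qquad \hat\sigma=\sum_{i\in\mathcal I}u_{i0}(-G_i(\theta))^+\ge0 .$$
For the feedback (5) with all $d_i=0$, this is exactly the cost of [1, Proposition 1]; see Step 5 of Appendix A.

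We measure the discrepancy between two processes by
$$D(x\|x')=-(z-z')^T(f(z)-f(z'))-(x-x')^T(n-n')+\sum_\pi\big[Y_\pi(u_\pi,\eta_\pi')+Y_\pi(u_\pi',\eta_\pi)\big]. \tag{7}$$
Each of the three terms is nonnegative. We can now state the first main result, which is proved in Appendix A.

**Proposition 1.** *Let $(\bar x,\bar U)$ be a closed-loop process that starts at $x_0$ and converges to the equilibrium $x^*$ of a saddle point $z^*$. Then $J(\bar U)=\frac12\|x_0-x^*\|_b^2$, and every process from $x_0$ with finite cost satisfies*
$$J(U)=J(\bar U)+\int_0^\infty\big(D(x\|\bar x)+\hat\sigma\big)\,dt. \tag{8}$$
*In particular, $\bar U$ is the unique minimizer of $J$ over all inputs, up to null sets.*

**Remark 1.** The convergence of $\bar x$ is also assumed in [1]. In the setting of [1, Proposition 1], every input, stabilizing or not, now satisfies
$$J(U)-J(\bar U)\ge\int_0^\infty\sum_i\sum_{k\ge2}\frac{(u_{ik}-\bar u_{ik})^2+a_{ik}^2(x_{ik}-\bar x_{ik})^2}{2a_{ik}b_{ik}}\,dt .$$

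### 3.2 Intuition

The calculation in [1] produces the boundary term $-\frac12\|x(\infty)-x^*\|_b^2$, which the terminal condition sets to zero. Without that condition, a competitor appears to gain by ending elsewhere. However, (4) is passive with respect to the trajectory $\bar x$ as well as the equilibrium $x^*$. This second energy balance shows that moving away from $\bar x$ costs at least as much as it gains.

### 3.3 Discussion

The convergence hypothesis holds whenever each primal variable is augmented. For the feedback (5) this is due to [2]. The general case is proved in Appendix B.

**Lemma 2.** *Exactly one closed-loop process starts from each $x_0\in X$. If every $i\in\mathcal V$ has a port, this process converges to the equilibrium of a saddle point.*

A feed-forward gain $d_i>0$ contributes the control cost $u_{i0}^2/(2d_i)$ and the squared KKT residual $\frac{d_i}2f_i^2$, with $f_i^+$ in place of $f_i$ when $i\in\mathcal I$. The term $\hat\sigma$ charges for pricing a slack constraint through the feed-forward port.

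Nonlinear gains cover input bounds. For example, the unit saturation gives $R_\pi(u)=u^2/2$ for $|u|\le1$ and $R_\pi(u)=\infty$ otherwise.

## 4 Optimality Among All Causal Algorithms

### 4.1 Control Formulation

Each agent now measures its variable from its own starting value. A consensus constraint then reads $\mathcal A^T\theta=h$ with an unknown offset $h$. Fix $\mathcal A$ and the index sets, and fix any class of problems (1) that contains the separable ones.

The data $F,G,h$ are observed through
$$y(t)=\int_0^tf(z(s))\,ds+N(t). \tag{9}$$
The *disturbance* $N$ is any càdlàg martingale with $N(0)=0$ and finite second moments. White gradient noise and fluctuations in packet arrivals are examples.

An *algorithm* is a measurable causal map $z=\Phi(y)$ from càdlàg paths to locally bounded paths in $Z$, for which the loop (9) is well posed. This means that, for each problem and disturbance, (9) has a progressively measurable solution on $[0,\infty)$ that almost surely is the only solution on every interval $[0,t)$. The map may depend on $\mathcal A$. It may be nonlinear, time-varying, infinite-dimensional and centralized.

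To specify the cost, choose for each channel $i$ finitely many weights $c_{il}>0$ and distinct rates $p_{il}>0$, indexed by $l\ge1$. A channel may have none. For $i\in\mathcal V$, let $q_{il}$ be the deviation of $\theta_i$ from its moving average:
$$q_{il}=\theta_i-\chi_{il},\qquad \dot\chi_{il}=p_{il}q_{il},\qquad\chi_{il}(0)=0 .$$
For $j\in\mathcal D$, let $q_{jl}$ be the discounted backlog of the constraint:
$$dq_{jl}=dy_j-p_{jl}q_{jl}\,dt+d\zeta_{jl},\qquad q_{jl}(0)=0 .$$
Here $\zeta_{jl}=0$ for $j\in\mathcal E$. For $j\in\mathcal I$, $\zeta_{jl}$ is the Skorokhod regulator: it is nondecreasing, keeps $q_{jl}\ge0$, and satisfies $\int q_{jl}\,d\zeta_{jl}=0$. Let $q_{j0}$ be the same backlog with rate zero. Sums over $l$ exclude $l=0$.

The cost is
$$\mathcal J_T=\mathbb E\int_0^T\Big(L(\theta,\nu^*)-L(z^*)+\sum_{i\in\mathcal K}\sum_lc_{il}q_{il}^2\Big)dt. \tag{10}$$
For nonnegative vectors $\alpha,\beta$, an algorithm *has the guarantee* $(\alpha,\beta)$ if there is a constant $\gamma$ such that
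$$\mathcal J_T\le\gamma+\sum_{i\in\mathcal K}\big(\alpha_i(z_i^*)^2+\beta_i\,\mathbb EN_i(T)^2\big) \tag{11}$$
for all problems, saddle points, disturbances and horizons.

Choose numbers $m_i,g_j>0$, which trade the initial error against the noise. Define $\bar\Phi$ by
$$m_i\theta_i+\sum_l\frac{c_{il}}{p_{il}}\chi_{il}=y_i\quad(i\in\mathcal V),\qquad \nu_j=g_jq_{j0}+\sum_l\frac{c_{jl}}{p_{jl}}q_{jl}\quad(j\in\mathcal D). \tag{12}$$
With $w_i=\sum_lc_{il}/(2p_{il})$ for each channel, put
$$\bar\alpha_i=\frac{m_i}2+w_i,\quad\bar\beta_i=\frac1{2m_i}\quad(i\in\mathcal V),\qquad \bar\alpha_j=\frac1{2g_j},\quad\bar\beta_j=\frac{g_j}2+w_j\quad(j\in\mathcal D).$$

The next lemma, proved in Appendix B, identifies these maps. It is the classical equivalence between Foster's forms of an RC network.

**Lemma 3.** *On absolutely continuous signals, the maps (12) are exactly the systems (4), (5) with all $d_i=0$, zero initial state, and $\dot y$ in place of $f(z)$. Under this correspondence, $\bar\alpha_i=1/(2b_{i1})$ and $\bar\beta_i=\frac12\sum_kb_{ik}$ in every channel.*

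The second main result is proved in Appendix C.

**Proposition 4.** *For every $\mathcal A$ and all parameters as above, the following hold.*

*(i) The map $\bar\Phi$ is an algorithm and has the guarantee $(\bar\alpha,\bar\beta)$ with $\gamma=0$.*

*(ii) If an algorithm has a guarantee with $\alpha\le\bar\alpha$ and $\beta\le\bar\beta$ entrywise, then $(\alpha,\beta)=(\bar\alpha,\bar\beta)$. Moreover, every guarantee of every algorithm satisfies*
$$\beta_i(\alpha_i-w_i)\ge\tfrac14,\qquad i\in\mathcal V. \tag{13}$$

*(iii) Let $\Phi$ be any algorithm with the guarantee $(\bar\alpha,\bar\beta)$. On every problem with $N=0$, its output satisfies*
$$m_i\theta_i(t)+\sum_l\frac{c_{il}}{p_{il}}\chi_{il}(t)=-\int_0^t\frac{\partial L}{\partial\theta_i}(\theta,\lambda,\bar\mu)\,ds,\qquad i\in\mathcal V, \tag{14}$$
*for almost every $t$, where $\bar\mu$ is computed from $y_{\mathcal E}$ by (12). In particular, if $\mathcal I=\emptyset$, the primal trajectories of $\Phi$ and $\bar\Phi$ agree almost everywhere.*

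### 4.2 Intuition

A zero-mean disturbance can display any chosen signal until an exponential time of rate $r$, provided that it then compensates with a jump. We pair this disturbance with a problem whose solution lies at a large distance $\delta$. Every algorithm then uses up the bound (11) at order $\delta^2$.

The next term is $\delta$ times a Laplace transform, evaluated at $r$, of the algorithm's deviation from (12). Both signs of $\delta$ and all large $r$ are available, so that term must vanish.

### 4.3 Discussion

Parts (i) and (ii) show that $\bar\Phi$ minimizes the worst-case ratio of $\mathcal J_T$ to $\sum_i(\bar\alpha_i(z_i^*)^2+\bar\beta_i\mathbb EN_i(T)^2)$, and that the minimum is $1$. It satisfies (13) with equality. It is decentralized and time-invariant, although neither property was imposed. Formula (12) is also a design rule, since it gives the augmentation directly from the cost.

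**Example.** The auxiliary-state example of [1] has $b_{i1}=b_{i2}=\frac12$ and $a_{i2}=2$ at each node, and unit integrators at the edges. This corresponds to $m_i=c_{i1}=p_{i1}=g_j=1$. Its primal dynamics are therefore the only ones that attain the guarantee $(\bar\alpha,\bar\beta)$ for the running cost $L(\theta,\mu^*)-L(z^*)+\sum_i(\theta_i-\chi_{i1})^2$. The standard algorithm has no finite guarantee for this cost. Indeed, for $F=0$, $h\ne0$ and $N=0$, its primal trajectory is a nonconstant sum of undamped sinusoids, so $\mathcal J_T\to\infty$.

**Remark 2.** Proposition 4 is a worst-case statement. Its proof uses disturbances with jumps, and smooth problems with no common bound on the curvature. Better guarantees may exist for smaller classes. Part (iii) makes no claim about the rule that produces $\lambda$.

## 5 Further Results

When the saddle point is not unique, the cost (6), like that of [1], depends on $x_0$ through the limit $z^*$. This dependence can be removed. Let $J_{\rm near}$ be (6) with $z^*$ replaced at each time by the saddle point whose equilibrium is nearest to $x(t)$ in $\|\cdot\|_b$. Let $V(x)$ be half the squared distance to that equilibrium.

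**Corollary 5.** *Suppose that every $i\in\mathcal V$ has a port. For every $x_0\in X$, the closed-loop process is the unique minimizer of $J_{\rm near}$ over all processes from $x_0$, and the minimum is $V(x_0)$. Every process with finite $J_{\rm near}$ converges to the equilibrium of a saddle point.*

The proof is in Appendix D.

## 6 Conclusion

Augmented primal-dual algorithms minimize the cost of Hallinan and Lestas without any terminal condition, and this extends to all feed-forward terms and to nonlinear gains. Those without feed-forward terms also solve a direct design problem, in which the cost is prescribed and every causal algorithm competes. In that problem, the cost determines the augmentation of the primal variables and of the equality multipliers.

## A Proof of Proposition 1

We derive an energy balance in Step 1 and specialize it to an equilibrium in Step 2. Step 3 shows that processes of finite cost are bounded, Step 4 proves (8), and Step 5 identifies the cost of [1]. For a process, write $\ell=\sum_\pi Y_\pi(u_\pi,\eta_\pi)$ and $u_0=[u_{i0}]_{i\in\mathcal K}$.

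**Step 1:** Let $x$ be a process with $\ell<\infty$ almost everywhere, and let $x'$ be a closed-loop process. Let $\Delta$ denote differences between them. Since $\sum_k\Delta x_{ik}=\Delta z_i-\Delta u_{i0}$, the dynamics give
$$\frac d{dt}\tfrac12\|\Delta x\|_b^2=\Delta z^T\Delta f+\Delta x^T\Delta n-\sum_\pi\Delta u_\pi\Delta\eta_\pi. \tag{A.1}$$
At each port,
$$Y(u,\eta')+Y(u',\eta)=Y(u,\eta)+Y(u',\eta')+\Delta u\,\Delta\eta,$$
and $Y(u',\eta')=0$. Therefore
$$\frac d{dt}\tfrac12\|x-x'\|_b^2=\ell-D(x\|x'). \tag{A.2}$$

**Step 2:** By (2), the constant $x^*$ is a closed-loop process with $U^*=0$ and $n_{ik}^*=-f_i(z^*)$. Since $x^Tn=0$,
$$-(x-x^*)^T(n-n^*)=\sum_{i\in\mathcal I}\lambda_i^*n_{i1}-(z-u_0-z^*)^Tf(z^*).$$
The first two terms of $D(x\|x^*)$ thus sum to $\sigma+u_0^Tf(z^*)$. Also $R_\pi(0)=Q_\pi(\eta_\pi^*)=0$ and $\sum_\pi u_\pi\eta_\pi^*=u_0^Tf(z^*)$. Hence
$$D(x\|x^*)=\sigma+\sum_\pi[R_\pi(u_\pi)+Q_\pi(\eta_\pi)], \tag{A.3}$$
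and the integrand of $J$ is $D(x\|x^*)+\hat\sigma$.

Along $\bar x$ we have $\ell=\hat\sigma=0$. Integrating (A.2) gives $J(\bar U)=\frac12\|x_0-x^*\|_b^2$.

**Step 3:** If $\kappa_\pi$ is odd, then $Q_\pi$ is even, so $-u_\pi\eta_\pi\le R_\pi(u_\pi)+Q_\pi(\eta_\pi)$. Over the remaining ports, the sum of $-u_\pi\eta_\pi$ is at most $\hat\sigma$. Thus $\ell$ is at most twice the integrand of $J$. If $J(U)<\infty$, then $\ell$ is integrable, and (A.2) with $x'=x^*$ shows that $x$ is bounded.

**Step 4:** Let $J(U)<\infty$. Integrate (A.2) for $x'=x^*$ and for $x'=\bar x$, and subtract:
$$\int_0^T\big(D(x\|x^*)-D(x\|\bar x)\big)dt=\tfrac12\|x_0-x^*\|_b^2-\tfrac12\|x(T)-x^*\|_b^2+\tfrac12\|x(T)-\bar x(T)\|_b^2 .$$
The sum of the last two terms tends to zero, because $x$ is bounded and $\bar x(T)\to x^*$. This proves (8).

If $J(U)=J(\bar U)$, then $Y_\pi(u_\pi,\bar\eta_\pi)=0$ almost everywhere. Hence $u_\pi=\kappa_\pi(\bar\eta_\pi)=\bar u_\pi$.

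**Step 5:** For (5) with no feed-forward ports, $\hat\sigma=0$ and $\kappa_{ik}(\eta)=a_{ik}b_{ik}\eta$. Thus
$$R_{ik}(u_{ik})=\frac{u_{ik}^2}{2a_{ik}b_{ik}},\qquad Q_{ik}(\eta_{ik})=\frac{a_{ik}x_{ik}^2}{2b_{ik}} .$$
Using (2) and $(\theta-\theta^*)^T\mathcal A(\mu-\mu^*)=(\mu-\mu^*)^Tf_{\mathcal E}(z)$, we also get
$$\begin{aligned}\sigma={}&(\theta-\theta^*)^T\big(\nabla F(\theta)+\nabla G(\theta)\lambda-\nabla F(\theta^*)-\nabla G(\theta^*)\lambda^*\big)\\&-\sum_{i\in\mathcal I}\Big[(x_{i1}-\lambda_i^*)(G_i+n_{i1})+\sum_{k\ge2}x_{ik}G_i\Big].\end{aligned}$$
These are the terms in [1, (18)–(20)]. ∎

## B Proof of Lemmas 2 and 3

### B.1 Proof of Lemma 2

*The algebraic loop.* Fix $x\in X$ and put $\hat z_i=\sum_kx_{ik}$. For $j\in\mathcal D$, $f_j$ depends only on $\theta$. Substituting the dual feed-forward laws gives $f_{\mathcal V}=-\nabla\Psi(\theta)$, where
$$\Psi(\theta)=L(\theta,\hat\nu)+\sum_jQ_{j0}(f_j(\theta))$$
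and the sum runs over the dual feed-forward ports. This function is $C^1$. It is convex because $Q_{j0}$ is nondecreasing for $j\in\mathcal I$.

The primal feed-forward laws say that the vector $u$ of primal feed-forward inputs minimizes $\sum_iR_{i0}(u_i)+\Psi(\hat\theta+u)$, with $u_i=0$ where there is no such port. Each $R_{i0}$ is lower semicontinuous, superlinear and strictly convex on its domain, because $Q_{i0}$ is finite and differentiable. So there is a unique minimizer.

The minimizer satisfies $\sum_iR_{i0}(u_i)\le|\nabla\Psi(\hat\theta)||u|$, so it is locally bounded in $x$. As the unique solution of continuous equations, it is therefore continuous in $x$.

*Existence.* The closed loop is now $\dot x\in\Gamma(x)-N_X(x)$, with $\Gamma$ continuous and $N_X$ the normal cone. By the calculation (A.1) and by (3), $-\Gamma$ is monotone for the inner product of $\|\cdot\|_b$.

A continuous monotone map on a closed convex set, plus the normal cone of that set, is maximal monotone [15, Example 12.48]. For a maximal monotone $A$, the inclusion $\dot x\in-Ax$ has a unique global Lipschitz solution from each point of the domain, and its flow is nonexpansive [16, Theorem 3.1]. This proves the first assertion.

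*Convergence.* Fix a saddle point. By (A.2) and (A.3), the derivative of $\frac12\|x-x^*\|_b^2$ is at most $-\sum_\pi Q_\pi(\eta_\pi)$. The limit set is therefore nonempty, compact and forward invariant, and all $Q_\pi(\eta_\pi)$ vanish along any trajectory in it.

On such a trajectory $U=0$ and $x_{ik}=0$ for $k\ge2$. Each $i\in\mathcal V$ has a port, so $f_i=0$, either from $\eta_{i0}=0$ or from $\dot x_{i2}=0$. Hence $\theta$ and $f_{\mathcal D}$ are constant. Boundedness forces $f_{\mathcal E}=0$ and $G(\theta)\le0$. If $G_j(\theta)<0$, then $x_{j1}$ reaches zero in finite time.

Thus the limit set contains the equilibrium of a point satisfying (2). The distance from $x(t)$ to this equilibrium is nonincreasing, so it tends to zero. ∎

### B.2 Proof of Lemma 3

For a dual channel, take $x_{j1}=g_jq_{j0}$ and $x_{j,l+1}=(c_{jl}/p_{jl})q_{jl}$. Then $b_{j1}=g_j$, $a_{j,l+1}=p_{jl}$ and $b_{j,l+1}=c_{jl}/p_{jl}$, and the claims follow.

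For a primal channel, drop the index $i$ and put
$$P(s)=m+\sum_l\frac{c_l}{s+p_l},\qquad M(s)=\frac{b_1}s+\sum_{k\ge2}\frac{b_k}{s+a_k}.$$
The transfer function from $\dot y$ to $\theta$ is $1/(sP)$ in (12) and $M$ in (4), (5). Both $P$ and $M$ have negative derivative on the real axis away from their poles.

Given $P$, it has one zero between consecutive poles and one to the left of all poles. These are all its zeros. The residues of $1/(sP)$ are $1/(sP'(s))>0$ at these zeros and $1/P(0)>0$ at the origin. So $1/(sP)$ has the form of $M$.

Given $M$, its zeros are simple and lie between consecutive poles. The residues of $1/(sM)$ there are $1/(sM'(s))>0$, and its limit at infinity is $1/\sum_kb_k$. So $1/(sM)$ has the form of $P$.

Finally, $1/b_1=P(0)=m+2w$ and $\sum_kb_k=1/m$. ∎

## C Proof of Proposition 4

### C.1 Proof of Part (i)

The Skorokhod map is Lipschitz in the supremum norm. By Gronwall's inequality, so is $\bar\Phi$ on bounded time intervals. Since $f$ is locally Lipschitz, Picard iteration gives a unique adapted solution of (9), which continues as long as $z$ stays bounded.

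Define
$$S=\sum_{i\in\mathcal V}\Big[\frac{m_i}2(\theta_i-\theta_i^*)^2+\sum_l\frac{c_{il}}{2p_{il}}(\chi_{il}-\theta_i^*)^2\Big]+\sum_{j\in\mathcal D}\Big[\frac{g_j}2\Big(q_{j0}-\frac{\nu_j^*}{g_j}\Big)^2+\sum_l\frac{c_{jl}}{2p_{jl}}q_{jl}^2\Big],$$
so that $S(0)=\sum_i\bar\alpha_i(z_i^*)^2$.

For a reflected backlog $q$ of rate $p$ and a constant $a\ge0$, Itô's formula gives
$$d(q-a)^2\le2(q(t-)-a)(dy_j-pq\,dt)+d[N_j],$$
where $[N_j]$ is the quadratic variation. Indeed, the omitted terms are $2(q-a)\,d\zeta\le0$ and minus the squared jumps of $\zeta$. For an unreflected backlog, equality holds for every real $a$.

Also $m_i\,d\theta_i=dy_i-\sum_lc_{il}q_{il}\,dt$. Summing over the channels gives
$$dS\le(z(t-)-z^*)^T\big(f(z)\,dt+dN\big)-\sum_{i,l}c_{il}q_{il}^2\,dt+\sum_i\bar\beta_i\,d[N_i].$$

Stop at the first time $t_n$ at which $S\ge n$. The stopped stochastic integral has a bounded integrand, and hence mean zero. By (3), $\mathbb ES(T\wedge t_n)$ plus the expected cost up to $T\wedge t_n$ is at most
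$$S(0)+\sum_i\bar\beta_i\,\mathbb EN_i(T)^2 .$$
In particular $\mathbb P(t_n\le T)=O(1/n)$, so the solution is global. Monotone convergence gives (11) with $\gamma=0$. ∎

### C.2 Preliminary Definitions

Let $\Phi$ have a guarantee $(\alpha,\beta)$. Fix $t_0>0$ and a test signal $y^\circ(t)=\int_0^tv$, with $v$ Borel and locally bounded. Put $z^\circ=\Phi(y^\circ)$, and let $\chi^\circ,q^\circ$ be the corresponding filter signals. All are bounded on $[0,t_0]$.

Below, $i$ ranges over $\mathcal V$ and $j$ over $\mathcal D$. Define the deviations
$$\Delta_i=y_i^\circ-m_i\theta_i^\circ-\sum_l\frac{c_{il}}{p_{il}}\chi_{il}^\circ,\qquad \Delta_j=g_jy_j^\circ+\sum_l\frac{c_{jl}}{p_{jl}}q_{jl}^\circ-\nu_j^\circ .$$

Fix $\vartheta\in(0,\infty)^{\mathcal V}$ and $\iota\in\{0,1\}$. Define a matrix $C$ by $(C\theta)_j=-\iota\theta_{i(j)}$ for $j\in\mathcal I$ and $(C\theta)_{\mathcal E}=\mathcal A^T\theta$. Put $\omega=-C\vartheta$.

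Let $r$ be large and let $\delta=\pm e^{rt_0/2}$, with $\delta>0$ required if $\iota=1$. Write
$$\langle\varphi\rangle=\int_0^{t_0}e^{-rt}\varphi(t)\,dt,\qquad \Lambda=r\sum_i\vartheta_i\langle\Delta_i\rangle+\sum_j\omega_j\langle\Delta_j\rangle .$$
Constants in $O(\cdot)$ are independent of $r$ and of the parameter $K$ introduced below. Note that
$$r\langle1\rangle=1-\delta^{-2},\qquad\langle v\rangle=r\langle y^\circ\rangle+O(\delta^{-2}),\qquad\Lambda=O(1). \tag{C.1}$$

### C.3 Proof of Parts (ii) and (iii)

Steps 1 and 2 construct a problem and a disturbance. Steps 3 and 4 bound the cost from below. Steps 5 and 6 deduce the two assertions.

**Step 1:** Put
$$\theta^*=\delta\vartheta,\qquad\nu_j^*=\frac{\delta g_j\omega_j}r,\qquad s_i=rm_i\vartheta_i-\frac1r\sum_jC_{ji}g_j\omega_j .$$
Then $\nu_{\mathcal I}^*\ge0$, and $s_i\to\infty$ as $r\to\infty$. For $K\ge\max_i2s_i/\vartheta_i$, define the Huber functions
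$$H_i(\xi)=\max_{|\psi|\le|\delta|s_i}\Big(\psi\xi-\frac{\psi^2}{2K}\Big).$$
Take the constraint functions $C(\theta-\theta^*)$ and the objective
$$F(\theta)=\sum_iH_i(\theta_i-\theta_i^*)-(\nu^*)^TC(\theta-\theta^*).$$
This problem is separable and has Lipschitz gradients. The point $z^*=(\theta^*,\nu^*)$ is a saddle point, and $L(\theta,\nu^*)-L(z^*)=\sum_iH_i(\theta_i-\theta_i^*)$.

For large $r$ we have $(\theta_i^\circ-\theta_i^*)/\delta\le-\vartheta_i/2$ on $[0,t_0]$. At $\xi=\theta_i^\circ-\theta_i^*$ it follows that
$$H_i'(\xi)=-\delta s_i,\qquad H_i(\xi)=-\delta s_i\xi-\delta^2s_i^2/(2K).$$
On $[0,t_0]$ the signal $e=f(z^\circ)-v$ is therefore
$$\begin{aligned}e_i&=\delta rm_i\vartheta_i+e_i^\circ,&\qquad e_i^\circ&=-(C^T\nu^\circ)_i-v_i,\\ e_j&=\delta\omega_j+e_j^\circ,& e_j^\circ&=(C\theta^\circ)_j-v_j.\end{aligned}$$
It does not depend on $K$. Set $e=0$ after $t_0$.

**Step 2:** Let $\tau$ be exponentially distributed with rate $r$, and put
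$$N(t)=\frac{e(\tau)}r\mathbf 1_{\tau\le t}-\int_0^{t\wedge\tau}e .$$
This is the integral of the bounded deterministic function $e/r$ against the martingale $\mathbf 1_{\tau\le t}-r(t\wedge\tau)$, so it is a disturbance.

For $T\ge t_0$, the energy in channel $k$ is $E_k=\mathbb EN_k(T)^2=\langle e_k^2\rangle/r$. By (C.1),
$$E_i=\delta^2m_i^2\vartheta_i^2+2\delta m_i\vartheta_i\langle e_i^\circ\rangle+O(1),\qquad E_j=\frac{\delta^2\omega_j^2}{r^2}+\frac{2\delta\omega_j}r\langle e_j^\circ\rangle+O(1). \tag{C.2}$$

The signal $y^\circ$ solves (9) on $[0,\tau\wedge t_0)$. By uniqueness, $y=y^\circ$ and $z=z^\circ$ there. If $\tau<t_0$, then $y$ jumps by $e(\tau)/r$ at $\tau$, and $N$ is constant afterwards.

**Step 3:** Suppose that $\tau<t_0$. For $t\ge\tau$, put
$$\xi=\theta-\theta^*,\qquad\tilde q_{il}=\theta_i^*-\chi_{il},\qquad\tilde q_{jl}=q_{jl}.$$
For $k\in\mathcal K$, let $\bar q_{kl}(t)=\tilde q_{kl}(\tau)e^{-p_{kl}(t-\tau)}$, and define
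$$W=\sum_{k,l}\frac{c_{kl}}{p_{kl}}\Big(\bar q_{kl}\tilde q_{kl}-\tfrac12\bar q_{kl}^2\Big),\qquad \psi_i=\sum_lc_{il}\bar q_{il}+\sum_{j,l}C_{ji}\frac{c_{jl}}{p_{jl}}\bar q_{jl}.$$

We have $\dot{\tilde q}_{il}=-p_{il}q_{il}$ and $\tilde q_{il}=q_{il}-\xi_i$. We also have $\dot q_{jl}=(C\xi)_j-p_{jl}q_{jl}+\dot\zeta_{jl}$ and $\bar q_{jl}\dot\zeta_{jl}\ge0$. Hence
$$\dot W\ge\sum_{k,l}c_{kl}(\bar q_{kl}^2-2\bar q_{kl}q_{kl})+\psi^T\xi\ge-\sum_{k,l}c_{kl}q_{kl}^2+\psi^T\xi .$$

The signal $\psi$ is $O(|\delta|)$ and decays exponentially, uniformly in $\tau$. Since $s_i\to\infty$, we have $|\psi_i|\le|\delta|s_i$ for large $r$. The definition of $H_i$ then gives $\sum_iH_i(\xi_i)\ge-\psi^T\xi-|\psi|^2/(2K)$. Thus the integrand of (10) is at least $-\dot W-|\psi|^2/(2K)$.

On a path of finite cost every $q_{kl}$ is square integrable, so $\tilde q_{il}$ grows at most like $\sqrt t$. Then $W$ is integrable, and it tends to zero along a sequence of times. On every path, therefore, the cost after $\tau$ is at least
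$$W(\tau)-O(\delta^2/K),\qquad\text{where}\quad W(\tau)=\sum_{k,l}\frac{c_{kl}}{2p_{kl}}\tilde q_{kl}(\tau)^2 .$$

**Step 4:** Neither $z^*$ nor $N$ depends on $K$. In (11), let $T\to\infty$ and then $K\to\infty$. Using Step 1 before $\tau\wedge t_0$ and Step 3 after $\tau$, we obtain
$$I_1+I_2\le\gamma+\sum_{k\in\mathcal K}\big(\alpha_k(z_k^*)^2+\beta_kE_k\big), \tag{C.3}$$
where $I_1=\langle\delta s^T(\delta\vartheta-\theta^\circ)\rangle$ and $I_2=\mathbb E[W(\tau)\mathbf 1_{\tau<t_0}]$. The definition of $s$ gives
$$I_1=\sum_im_i\vartheta_i\big(\delta^2\vartheta_i-\delta r\langle\theta_i^\circ\rangle\big)+\sum_jg_j\omega_j\Big(\frac{\delta^2\omega_j}{r^2}+\frac\delta r\langle(C\theta^\circ)_j\rangle\Big)+O(1).$$

Next, $\tilde q_{il}(\tau)=\delta\vartheta_i-\chi_{il}^\circ(\tau)$ and $\tilde q_{jl}(\tau)=q_{jl}^\circ(\tau)+e_j(\tau)/r$, with the positive part taken for $j\in\mathcal I$. If $\iota=1$, the positive part has no effect for large $r$. If $\iota=0$, the terms with $j\in\mathcal I$ are $O(1)$ and $\omega_j=0$. Since $\tau$ has density $re^{-rt}$, in both cases
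$$I_2=\sum_i\Big(w_i\delta^2\vartheta_i^2-\delta r\vartheta_i\sum_l\frac{c_{il}}{p_{il}}\langle\chi_{il}^\circ\rangle\Big)+\sum_j\Big(w_jE_j+\delta\omega_j\sum_l\frac{c_{jl}}{p_{jl}}\langle q_{jl}^\circ\rangle\Big)+O(1).$$

By (C.2), the quantity $B=\sum_k(\bar\alpha_k(z_k^*)^2+\bar\beta_kE_k)$ is
$$B=\sum_i\big((m_i+w_i)\delta^2\vartheta_i^2+\delta\vartheta_i\langle e_i^\circ\rangle\big)+\sum_j\Big(\frac{g_j\delta^2\omega_j^2}{r^2}+\frac{\delta g_j\omega_j}r\langle e_j^\circ\rangle+w_jE_j\Big)+O(1).$$

In $I_1+I_2-B$, the terms in $\delta^2$ and the terms $w_jE_j$ cancel. For the remaining terms, use (C.1) together with
$$(C\theta^\circ)_j-e_j^\circ=v_j,\qquad-\vartheta^Te_{\mathcal V}^\circ=\vartheta^Tv_{\mathcal V}-\omega^T\nu^\circ .$$
This gives $I_1+I_2-B=\delta\Lambda+O(1)$. With $\tilde\alpha=\alpha-\bar\alpha$ and $\tilde\beta=\beta-\bar\beta$, inequality (C.3) becomes
$$\delta\Lambda\le\sum_{k\in\mathcal K}\big(\tilde\alpha_k(z_k^*)^2+\tilde\beta_kE_k\big)+O(1). \tag{C.4}$$

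**Step 5:** Divide (C.4) by $\delta^2$ to get
$$\sum_i\vartheta_i^2(\tilde\alpha_i+m_i^2\tilde\beta_i)+\frac1{r^2}\sum_j\omega_j^2(g_j^2\tilde\alpha_j+\tilde\beta_j)\ge-O(e^{-rt_0/2}). \tag{C.5}$$
Take $\iota=1$. Since $\mathcal A$ has no zero column, we can choose $\vartheta$ with every $\omega_j\ne0$. If $\tilde\alpha,\tilde\beta\le0$, multiplying (C.5) by $r^2$ and letting $r\to\infty$ shows that $\tilde\alpha=\tilde\beta=0$.

For an arbitrary guarantee, let $r\to\infty$ in (C.5), and then let $\vartheta$ tend to the $i$th unit vector. This gives $\alpha_i+m_i^2\beta_i\ge m_i+w_i$. The definition of a guarantee does not involve $m_i$, so this inequality holds for every $m_i>0$. That implies (13) and proves (ii).

**Step 6:** Now let $\tilde\alpha=\tilde\beta=0$ and take $\iota=0$. Both signs of $\delta$ are allowed, and $\Lambda$ is the same for both. So (C.4) gives $|\Lambda|=O(e^{-rt_0/2})$. Put
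$$\varphi(t)=\vartheta^T\Big(\Delta_{\mathcal V}(t)-\int_0^t\mathcal A\Delta_{\mathcal E}\Big).$$
Since $\omega_{\mathcal I}=0$ and $\omega_{\mathcal E}=-\mathcal A^T\vartheta$, integration by parts gives $\Lambda=r\langle\varphi\rangle+O(\delta^{-2})$. Hence there is a constant $M$ such that $|\langle\varphi\rangle|\le Me^{-rt_0/2}$ for all large $r$.

We conclude by a classical argument of Phragmén. For $0<t_1<t_0/2$,
$$\int_0^{t_0}\Big(1-\exp\big(-e^{r(t_1-t)}\big)\Big)\varphi(t)\,dt=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}e^{krt_1}\int_0^{t_0}e^{-krt}\varphi(t)\,dt .$$
The right side is at most $M\big(\exp(e^{-r(t_0/2-t_1)})-1\big)$ in absolute value, so it tends to zero as $r\to\infty$. By dominated convergence, the left side tends to $\int_0^{t_1}\varphi$. Thus $\varphi=0$ almost everywhere on $[0,t_0/2]$. Since $t_0$ and $\vartheta$ were arbitrary,
$$\Delta_{\mathcal V}(t)=\int_0^t\mathcal A\Delta_{\mathcal E}\quad\text{for almost every }t\ge0. \tag{C.6}$$

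Finally, take $y^\circ$ to be the noise-free closed-loop signal of $\Phi$ on any given problem. Its derivative is locally bounded. Then
$$\Delta_{\mathcal E}=\bar\mu-\mu,\qquad y_{\mathcal V}^\circ(t)=-\int_0^t\nabla_\theta L(\theta,\lambda,\mu)\,ds .$$
Substituting these in (C.6) cancels $\mu$ and gives (14).

If $\mathcal I=\emptyset$, then (14) and the filter equations are the locally Lipschitz closed-loop equations of $\bar\Phi$. Their solution is unique, which proves (iii). ∎

## D Proof of Corollary 5

The equilibria of saddle points form a closed convex set. Hence $V$ is $C^1$, and its gradient is that of $\frac12\|x-x^*\|_b^2$ with $x^*$ held at the nearest point. By (A.2) and (A.3), the integrand of $J_{\rm near}$ equals $\ell+\hat\sigma-\dot V$.

If $J_{\rm near}<\infty$, then $\ell$ is integrable, by Step 3 of Appendix A. By Lemma 2, the closed-loop process started from $x(t_1)$ at time $t_1$ converges to an equilibrium $x'$. Comparing $x$ with this process through (A.2) gives
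$$\limsup_{t\to\infty}\tfrac12\|x(t)-x'\|_b^2\le\int_{t_1}^\infty\ell\,dt .$$
The right side tends to zero as $t_1\to\infty$. So $x(t)$ is Cauchy, and its limit is the equilibrium of a saddle point. Therefore
$$J_{\rm near}(U)=V(x_0)+\int_0^\infty(\ell+\hat\sigma)\,dt .$$
The integral vanishes exactly for the closed-loop process, whose cost is $V(x_0)$ by Lemma 2. ∎
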